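# A short proof of the gap between private and quantum capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming the Spin Alignment Conjecture, Wu and Wang constructed channels $\mathcal M_n$ with quantum capacity $1/n$ and private capacity $n$. We give a short unconditional proof that such channels exist. We let a key qubit control a unitary on the environment. The private capacity is one for every choice of the unitary, while the quantum capacity passes continuously from one to nearly zero. By a separate and longer argument, we show that the Wu–Wang channel with shield dimension $d\ge4$ has additive coherent information and quantum capacity exactly $1/d$. This removes the conjecture from their explicit sequence as well. We do not settle the formula $1/d$ for $d=2,3$, which that sequence does not use.

## I. Introduction

### A. Background and Motivation

The quantum capacity $\mathcal Q$ of a channel never exceeds its private capacity $\mathcal P$. Private states [1] explain how the two can differ: a shield system can keep a key secret while making its coherence almost inaccessible. Leung, Li, Smith and Smolin [2] found channels with $\mathcal Q\le1$ and unbounded $\mathcal P$. The platypus channels [3] have $\mathcal P=1$ and arbitrarily small $\mathcal Q$.

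Wu and Wang [4, Theorem I.2] sharpened the separation to the exact values $\mathcal Q=1/n$ and $\mathcal P=n$. They evaluate the private capacity with a semidefinite program. They evaluate the quantum capacity by assuming the *Spin Alignment Conjecture* (SAC) of [3].

To our knowledge SAC remains open. It holds for integer Rényi orders at least two [5] and for three sites [6], while its majorization form is false [7]. According to [6], Tripodo has reported a proof for qubit sites that are selected independently. The problem in [4] has arbitrarily many sites, with exactly one selected from each pair.

The closest unconditional result is due to Wu and Zhou [8]. Using the transposition bound and a semidefinite program, they obtain channels with
$$\mathcal P=\log(m+1),\qquad p^{-m}\log(m+1)\le\mathcal Q\le\log(1+m/\sqrt p).$$
This gives $\mathcal Q\to0$ and $\mathcal P\to\infty$, but no exact value of $\mathcal Q$.

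### B. Our Contributions

*a) A short proof of the separation theorem.* We prove the theorem with its exact values and without any conjecture.

**Theorem I.1** (Section III). *For every $n\ge1$ there is a finite-dimensional channel $\mathcal M_n$ with*
$$\mathcal Q(\mathcal M_n)=\frac1n,\qquad \mathcal P(\mathcal M_n)=n .$$

The point is that no additivity theorem for coherent information is needed. We give a path of channels on which $\mathcal P$ is constant, bound $\mathcal Q$ at its two ends, and apply the intermediate value theorem. No semidefinite program is solved. Beyond the coding theorems, the proof cites only the transposition bound and the continuity of $\mathcal Q$.

*b) The explicit channels.* The proof above selects one angle by continuity. For readers who want the very channels of [4], we also determine the capacity of the channel $\mathcal N_d$ in (3) below.

**Theorem I.2** (Section IV). *If $d=1$ or $d\ge4$, then $\mathcal Q^{(1)}(\mathcal N_d^{\otimes n})=n/d$ for all $n\ge1$. In particular, Theorem I.1 holds with $\mathcal M_n=\mathcal N_{n^2}^{\otimes n}$ for every $n\ge1$.*

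Under SAC, the first assertion is [4, Theorem IV.3], which is stated there for all $d$. Our proof does not reach $d=2,3$.

The amplification criterion [4, Theorem III.1], which is the main result of Section III of that paper, is already unconditional and is a direct calculation. We recall it in Remark III.3 and claim no improvement on it.

### C. Organization of This Paper

- **Section II** fixes notation and defines the channels.
- **Section III** contains the complete proof of Theorem I.1.
- **Section IV** proves Theorem I.2. It is not needed for Theorem I.1.
- **Section V** lists what remains open.

## II. Preliminary

**Notation.** All spaces are finite-dimensional, and $\log$ has base two. We write $S$ for the von Neumann entropy, $h$ for the binary entropy and $T$ for the transpose map. The Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$ act on a key qubit. The blocks of an operator $\rho$ with respect to $k$ key qubits are $\rho_{xy}$, where $x,y\in\{0,1\}^k$.

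### A. Capacities of quantum channels

For a channel $\mathcal N$ with output $B$, environment $E$ and complement $\mathcal N^c$, put
$$\mathcal Q^{(1)}(\mathcal N)=\max_\rho\big[S(\mathcal N(\rho))-S(\mathcal N^c(\rho))\big],\qquad \mathcal P^{(1)}(\mathcal N)=\sup_{\{p_x,\rho_x\}}\big[I(X;B)-I(X;E)\big].$$
By the coding theorems [9],
$$\mathcal Q(\mathcal N)=\lim_{k\to\infty}\tfrac1k\mathcal Q^{(1)}(\mathcal N^{\otimes k}),\qquad \mathcal P(\mathcal N)=\lim_{k\to\infty}\tfrac1k\mathcal P^{(1)}(\mathcal N^{\otimes k}).$$
Hence both capacities are multiplied by $n$ when $\mathcal N$ is replaced by $\mathcal N^{\otimes n}$. We use two general facts.

- **Transposition bound** [10]. Every channel satisfies $\mathcal Q(\mathcal N)\le\log\|T\circ\mathcal N\|_\diamond$.
- **Continuity** [11]. For fixed input and output spaces, $\mathcal Q$ is continuous in the diamond norm.

### B. Private channels from a controlled unitary

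The input consists of a key qubit and a shield $A\cong\mathbb C^d$. Let $|\Psi\rangle=d^{-1/2}\sum_j|jj\rangle$, and let $U$ be any unitary on $E=E_1E_2\cong\mathbb C^d\otimes\mathbb C^d$. Define $\mathcal N_U$ by the isometry
$$|s\rangle|\varphi\rangle^A\longmapsto |s\rangle\otimes U^s\big(|\varphi\rangle^{E_1}|\Psi\rangle^{E_2B_0}\big),\qquad s\in\{0,1\}.\tag{1}$$
Bob receives the key and $B_0$, and Eve receives $E$. The controlled unitary is modelled on the twisting of private states [1].

Since Eve does not hold the keys, her state after $k$ uses is
$$(\mathcal N_U^c)^{\otimes k}(\rho)=\sum_{x\in\{0,1\}^k}U^x\Big(\rho_{xx}\otimes\frac{\mathbb I}{d^k}\Big)(U^x)^\dagger,\qquad U^x=U^{x_1}\otimes\dots\otimes U^{x_k}.\tag{2}$$

For $U=\mathbb I$, Bob receives the key qubit noiselessly, together with a fixed state. So $\mathcal Q(\mathcal N_{\mathbb I})=1$. When $U$ is the swap, tracing out $E$ in (1) gives the channel of [4, Section IV]:
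$$\mathcal N_d(\rho)=\frac1d\begin{pmatrix}\operatorname{tr}(\rho_{00})\,\mathbb I&\rho_{01}^T\\ \rho_{10}^T&\operatorname{tr}(\rho_{11})\,\mathbb I\end{pmatrix}.\tag{3}$$

## III. The gap between the two capacities

We first show that the private capacity does not depend on the unitary.

**Lemma III.1.** *$\mathcal P(\mathcal N_U)=1$ for every $d$ and every $U$.*

*Proof.* The two inputs $|s\rangle\langle s|\otimes\mathbb I/d$ give Bob orthogonal states and give Eve the same state $\mathbb I/d^2$. Thus $\mathcal P\ge1$.

Conversely, the state (2) has operator norm at most $\sum_x\operatorname{tr}(\rho_{xx})/d^k=d^{-k}$, so its entropy is at least $k\log d$. For pure inputs Bob has the same entropy as Eve. By concavity, every output of $\mathcal N_U^{\otimes k}$ therefore has entropy at least $k\log d$. Bob's dimension is $(2d)^k$, so every ensemble satisfies $I(X;B)\le k\log(2d)-k\log d=k$. ∎

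The next bound is a special case of [4, Corollary III.4], where it comes from a semidefinite program. It also follows from one identity.

**Lemma III.2.** *$\mathcal Q(\mathcal N_d)\le\log(1+1/d)$.*

*Proof.* Transposing (3) gives
$$(T\circ\mathcal N_d)(\rho)=\sum_{s}\operatorname{tr}(\rho_{ss})\,|s\rangle\langle s|\otimes\frac{\mathbb I}{d}\;+\;\frac1{2d}\,\mathsf X\rho\mathsf X\;-\;\frac1{2d}\,\mathsf Y\rho\mathsf Y .$$
This is a combination of three channels with coefficients $1$, $\frac1{2d}$ and $-\frac1{2d}$. Its diamond norm is therefore at most $1+1/d$, and the transposition bound applies. ∎

**Proof of Theorem I.1.** Take $d=2n^2$. Let $P_{\rm sym}$ and $P_{\rm asym}$ project onto the symmetric and antisymmetric subspaces of $E_1E_2$. The unitaries
$$U_\theta=P_{\rm sym}+e^{i\theta}P_{\rm asym},\qquad 0\le\theta\le\pi,$$
join the identity to the swap. The continuous function $\theta\mapsto\mathcal Q(\mathcal N_{U_\theta})$ equals $1$ at $\theta=0$. At $\theta=\pi$ it is at most $\log(1+1/d)<2/d=1/n^2$, by Lemma III.2. Hence it equals $1/n^2$ at some $\theta$.

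For this $\theta$, put $\mathcal M_n=\mathcal N_{U_\theta}^{\otimes n}$. Then $\mathcal Q(\mathcal M_n)=1/n$, and $\mathcal P(\mathcal M_n)=n$ by Lemma III.1. ∎

**Remark III.3** (the amplification criterion of [4]). Suppose $\mathcal N$ has Choi state $\sum_\pm q_\pm\psi_\pm\otimes\sigma_\pm$. Here $\psi_\pm$ are the Bell states $(|00\rangle\pm|11\rangle)/\sqrt2$ on the keys, and $\sigma_\pm$ are states on the shields. Sending Alice's shield through a channel $\mathcal M$ produces $\sum_\pm q_\pm\psi_\pm\otimes J_\pm$, with $J_\pm=(\mathcal M\otimes\mathrm{id})(\sigma_\pm)$. The Bell states are orthogonal and have maximally mixed marginals, so
$$\mathcal Q(\mathcal N\otimes\mathcal M)\ge 1+S\Big(\sum_\pm q_\pm J_\pm\Big)-h(q_+)-\sum_\pm q_\pm S(J_\pm).$$
Amplification occurs whenever the right side exceeds $\mathcal Q(\mathcal N)+\mathcal Q(\mathcal M)$.

## IV. Single-letter quantum capacity without spin alignment

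In this section entropies are in nats, and $\kappa=(\ln2)/d$. For positive operators of any trace, we write $S(G)=-\operatorname{tr}G\ln G$ and $D(G\|G')=\operatorname{tr}G(\ln G-\ln G')$. We work with the relative entropy of coherence [12] in the computational basis,
$$c(G)=S(\operatorname{diag}G)-S(G),$$
which is homogeneous of degree one. The partial transpose on the shield $A$ is denoted by $\Gamma$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

We will show that each channel use adds at most $\kappa$ to the largest possible output coherence. As in the additivity proofs of Shor [13] and King [14], we remove one use at a time by replacing it with a measurement. A use can contribute more than $\kappa$ when its shield is entangled with the other outputs. In that case, measuring the shield creates at least the excess amount of coherence in those outputs.

### A. A classical model for two matrices

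Frenkel's formula [15, Theorem 6] states, after a change of variable, that for $\rho\ge0$ and $\sigma>0$,
$$D(\rho\|\sigma)=\operatorname{tr}(\rho-\sigma)+\int_0^1\operatorname{tr}(\rho-\gamma\sigma)_-\frac{d\gamma}\gamma+\int_1^\infty\operatorname{tr}(\rho-\gamma\sigma)_+\frac{d\gamma}\gamma .\tag{4}$$
Here $H_\pm\ge0$ are the positive and negative parts of $H$. The following consequence is not new (compare [16]–[18]), but we include its proof.

**Lemma IV.1.** *Let $\sigma>0$ and $a\sigma\le H\le b\sigma$. There is a unique positive measure $\mu=\mu_{H|\sigma}$ on $[a,b]$ such that*
$$\int(x-\gamma)_+\,d\mu=\operatorname{tr}(H-\gamma\sigma)_+\quad\text{for all real }\gamma .$$
*Its moments $m_k(H|\sigma)=\int x^kd\mu$ satisfy $m_0=\operatorname{tr}\sigma$ and $m_1=\operatorname{tr}H$. Moreover:*

1. *$D(r\sigma+sH\|\sigma)=\int(r+sx)\ln(r+sx)\,d\mu$ whenever $r\sigma+sH\ge0$.*
2. *$m_k(H|\sigma)=(k-1)\int_0^\infty\operatorname{tr}\big[((\sigma+t)^{-1}H)^k\big]dt$ for $k\ge2$.*
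3. *If $\Lambda$ is a pinching and $\phi$ is continuous and convex on $[a,b]$, then $\int\phi\,d\mu_{H|\sigma}\ge\int\phi\,d\mu_{\Lambda H|\Lambda\sigma}$.*

*Proof.* The function
$$\gamma\mapsto\operatorname{tr}(H-\gamma\sigma)_+=\max_{0\le M\le\mathbb I}\operatorname{tr}M(H-\gamma\sigma)$$
is convex. It equals $\operatorname{tr}H-\gamma\operatorname{tr}\sigma$ for $\gamma\le a$ and vanishes for $\gamma\ge b$. Its distributional second derivative is the required measure $\mu$.

It follows that $\operatorname{tr}(r\sigma+sH)_\pm=\int(r+sx)_\pm\,d\mu$ for all real $r,s$. Applying (4) once to matrices and once to scalars gives (1).

For (2), put $r=1$ and differentiate (1) twice in $s$ near zero:
$$\int_0^\infty\operatorname{tr}\big[((\sigma+sH+t)^{-1}H)^2\big]dt=\int\frac{x^2}{1+sx}\,d\mu .$$
Now compare the coefficients of $s^{k-2}$.

For (3), the maximum formula shows that pinching does not increase the trace of a positive part. So the claim holds for $\phi(x)=(x-\gamma)_+$, and it holds with equality for affine $\phi$. Nonnegative combinations of these functions approximate every continuous convex function uniformly. ∎

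### B. Upper bound on the coherence added by one use

Let $R$ be any system with a fixed basis.

**Lemma IV.2.** *Let $\tau>0$ act on $\mathbb C^2\otimes A\otimes R$, and put $\sigma_s=\operatorname{tr}_A\tau_{ss}$. Then*
$$c\big((\mathcal N_d\otimes\mathrm{id})(\tau)\big)\le\sum_{s=0,1}\Big[c(\sigma_s)+\kappa\,m_2(\tau_{ss}\,|\,\mathbb I\otimes\sigma_s)\Big].$$

*Proof.* Write the output as $G_0+K$, where
$$G_0=\frac1d\begin{pmatrix}\mathbb I\otimes\sigma_0&0\\0&\mathbb I\otimes\sigma_1\end{pmatrix},\qquad K=\frac1d\begin{pmatrix}0&\tau_{01}^\Gamma\\ \tau_{10}^\Gamma&0\end{pmatrix}.$$
Then $c(G_0+K)=c(\sigma_0)+c(\sigma_1)+D(G_0+K\|G_0)$.

Conjugation by $\mathsf Z$ fixes $G_0$ and reverses the sign of $K$. Hence $G_0\pm K\ge0$, and $\mu_{K|G_0}$ is a symmetric measure on $[-1,1]$. On this interval the even part of $(1+x)\ln(1+x)$ is
$$\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2\ln2 .$$
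Lemma IV.1(1) therefore gives $D(G_0+K\|G_0)\le m_2(K|G_0)\ln2$.

For $t\ge0$, let $\tilde\tau\ge0$ have blocks $\tilde\tau_{rs}=(\sigma_r+t)^{-1/2}\tau_{rs}(\sigma_s+t)^{-1/2}$. The inequality $\operatorname{tr}(\tilde\tau\,\mathsf Z\tilde\tau\mathsf Z)\ge0$ reads
$$2\|\tilde\tau_{01}\|_2^2\le\|\tilde\tau_{00}\|_2^2+\|\tilde\tau_{11}\|_2^2 .$$
The map $\Gamma$ preserves $\|\cdot\|_2$ and commutes with multiplication by operators on $R$. By Lemma IV.1(2),
$$m_2(K|G_0)=\frac1d\,m_2(dK|dG_0)=\frac2d\int_0^\infty\|\tilde\tau_{01}\|_2^2\,dt\le\frac1d\sum_s m_2(\tau_{ss}\,|\,\mathbb I\otimes\sigma_s).\qquad∎$$

### C. Lower bound on the coherence gained by measuring the shield

**Lemma IV.3.** *Let $d\ge4$, let $\omega>0$ act on $A\otimes R$, and put $\sigma=\operatorname{tr}_A\omega$. For a Haar-random unit vector $g\in A$, put $\omega_g=d\,\langle g|\omega|g\rangle$, an operator on $R$. Then*
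$$\mathbb E\,c(\omega_g)-c(\sigma)\ \ge\ \kappa\,\big[m_2(\omega\,|\,\mathbb I\otimes\sigma)-\operatorname{tr}\omega\big].$$

*Proof.* By homogeneity, assume $\operatorname{tr}\omega=1$. We use two standard inequalities:
$$0\le\omega\le d\,\mathbb I\otimes\sigma,\qquad \omega^\Gamma\le\mathbb I\otimes\sigma .\tag{5}$$
The first holds because $\mathbb I\otimes\sigma/d$ is the average of the $d^2$ conjugates of $\omega$ by Weyl unitaries on $A$, one of which is $\omega$ itself. The second holds because $\mathbb I\otimes\sigma-\omega^\Gamma=\sum_{i<j}L_{ij}\omega L_{ij}^\dagger$, with $L_{ij}=|i\rangle\langle j|-|j\rangle\langle i|$.

Set
$$\mu=\mu_{\omega|\mathbb I\otimes\sigma},\qquad u_k=m_k(\omega|\mathbb I\otimes\sigma),\qquad v_k=m_k(\omega^\Gamma|\mathbb I\otimes\sigma),\qquad w_k=\mathbb E\,m_k(\omega_g|\sigma).$$
Primes denote the same objects for the state $\omega'=\sum_yp_y\,\rho_y\otimes|y\rangle\langle y|$ obtained by dephasing $R$. Here $p$ is a probability distribution and the $\rho_y$ are states.

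The measure $\mu'$ puts mass $p_y$ on each eigenvalue of $\rho_y$. Hence it is supported on $[0,1]$, and $v_k'=u_k'$. Define
$$\delta=u_2-u_2',\qquad \varepsilon=1-u_2'\ge0,\qquad \Delta=\mathbb E\,c(\omega_g)-c(\sigma).$$
We must prove that $\Delta\ge\kappa(\delta-\varepsilon)$.

*Step 1: reduction to two moments.* Since $\mathbb E\,\omega_g=\sigma$,
$$\Delta=\mathbb E\big[D(\omega_g\|\sigma)-D(\omega_g'\|\sigma')\big].$$
For every real $a$, the function $x\ln x-ax^2+a^2x^3/6$ is convex on $[0,\infty)$, because its second derivative is $(1-ax)^2/x$. Parts (1) and (3) of Lemma IV.1 give
$$\Delta\ge a\,(w_2-w_2')-\frac{a^2}6\,(w_3-w_3').\tag{6}$$
In particular $\Delta\ge0$.

*Step 2: the Haar averages.* For $t\ge0$, let $C=(\sigma+t)^{-1/2}\omega(\sigma+t)^{-1/2}$ and $B=\operatorname{tr}_AC=\sigma(\sigma+t)^{-1}$. Recall that $\mathbb E\,|g\rangle\langle g|^{\otimes k}$ is the sum of the $k!$ permutation operators divided by $d(d+1)\cdots(d+k-1)$. Thus
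$$\mathbb E\operatorname{tr}\langle g|C|g\rangle^2=\frac{\operatorname{tr}B^2+\operatorname{tr}C^2}{d(d+1)},$$
$$\mathbb E\operatorname{tr}\langle g|C|g\rangle^3=\frac{\operatorname{tr}B^3+3\operatorname{tr}[C^2(\mathbb I\otimes B)]+\operatorname{tr}C^3+\operatorname{tr}(C^\Gamma)^3}{d(d+1)(d+2)} .$$

We integrate over $t$ using Lemma IV.1(2). Directly, $\int\operatorname{tr}B^2dt=2\int\operatorname{tr}B^3dt=1$. We also have
$$2\int_0^\infty\operatorname{tr}[C^2(\mathbb I\otimes B)]\,dt=u_2 .$$
To see this, replace $\omega$ by $\omega+z\,\mathbb I\otimes\sigma$ in the first argument of $m_3(\omega|\mathbb I\otimes\sigma)$. This translates $\mu$ by $z$ and adds $z\,\mathbb I\otimes B$ to $C$. Comparing the coefficients of $z$ gives the identity. Consequently,
$$w_2=\frac{d\,(1+u_2)}{d+1},\qquad w_3=\frac{d^2\,(1+3u_2+u_3+v_3)}{(d+1)(d+2)} ,\tag{7}$$
and the same formulas hold with primes.

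*Step 3: the third moments.* By (5), the measure defining $v_k$ is supported on $x\le1$, where $x^3\le x^2$. Also $v_2=u_2$, since $\Gamma$ preserves $\|\cdot\|_2$. Hence $v_3\le u_2$. Integrating $x^2-x^3\le x-x^2$ against $\mu'$ gives $u_2'-u_3'\le\varepsilon$. Therefore
$$v_3-v_3'\le u_2-u_3'\le\delta+\varepsilon.\tag{8}$$

Next consider
$$\phi(x)=(x-1)^2(d-x)=-x^3+(d+2)x^2-(2d+1)x+d .$$
Let $\phi_0$ equal $\phi$ on $[0,1]$ and zero on $[1,d]$. Then $\phi\ge\phi_0$ on $[0,d]$, which contains the support of $\mu$ by (5). The function $\phi_0$ is convex, because $\phi''\ge0$ on $[0,1]$ and $\phi$ has a double zero at $1$. By Lemma IV.1(3),
$$\int\phi\,d\mu\ge\int\phi_0\,d\mu\ge\int\phi_0\,d\mu'=\int\phi\,d\mu' .$$
The moments of order zero and one of $\mu$ and $\mu'$ agree, so this says
$$u_3-u_3'\le(d+2)\,\delta.\tag{9}$$

*Step 4: the constant.* By (7), (8) and (9),
$$w_2-w_2'=\frac{d\,\delta}{d+1},\qquad w_3-w_3'\le\frac{d^2\,[(d+6)\delta+\varepsilon]}{(d+1)(d+2)} .$$
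Choosing $a=\frac{3(d+2)}{d(d+6)}$ in (6) gives
$$\Delta\ge k_d\Big(\delta-\frac{\varepsilon}{d+6}\Big)\ge k_d\,(\delta-\varepsilon),\qquad k_d=\frac{3(d+2)}{2(d+1)(d+6)} .$$
The inequality $d\,k_d\ge18/25$ is equivalent to $(d-4)(13d+18)\ge0$, and $18/25>\ln2$. So $k_d\ge\kappa$ for $d\ge4$. This proves the claim when $\delta\ge\varepsilon$. When $\delta<\varepsilon$, the claim follows from $\Delta\ge0$. ∎

### D. Proof of Theorem I.2

For $d=1$ the channel is the identity on a qubit, and the formula is immediate. Let $d\ge4$. We first show by induction on $n$ that
$$c\big(\mathcal N_d^{\otimes n}(\rho)\big)\le n\kappa\operatorname{tr}\rho\qquad\text{for all }\rho\ge0.\tag{10}$$

The case $n=0$ is trivial. For the induction step, we may assume $\rho>0$ by continuity. Let $\tau=(\mathrm{id}\otimes\mathcal N_d^{\otimes(n-1)})(\rho)$, and let $R$ be the output of the last $n-1$ uses. Then $\tau>0$, since $\mathcal N_d$ is unital. Lemma IV.2, followed by Lemma IV.3 for $\omega=\tau_{00}$ and $\omega=\tau_{11}$, gives
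$$c\big(\mathcal N_d^{\otimes n}(\rho)\big)\le\kappa\operatorname{tr}\rho+\sum_{s=0,1}\mathbb E\;c\Big(\mathcal N_d^{\otimes(n-1)}\big(d\,\langle s,g|\rho|s,g\rangle\big)\Big).$$
By the induction hypothesis, the sum is at most $(n-1)\kappa\operatorname{tr}\rho$. This proves (10).

Now let $\rho$ be any input state for $n$ uses, and put $p_x=\operatorname{tr}\rho_{xx}$. We reduce to pure diagonal blocks, as in [3], [4]. By (2), Eve's entropy is a concave function of the blocks $\rho_{xx}$ alone. With their traces fixed, it is minimized at blocks of the form $p_x|\psi_x\rangle\langle\psi_x|$.

These are the diagonal blocks of the pure state $\psi$ with vector $\sum_x\sqrt{p_x}\,|x\rangle|\psi_x\rangle$. For this input Bob and Eve have equal entropy. Moreover, by (3), the outputs of $\rho$ and $\psi$ have the same diagonal, namely $\sum_xp_x|x\rangle\langle x|\otimes\mathbb I/d^n$. Hence
$$S\big(\mathcal N_d^{\otimes n}(\rho)\big)-S\big((\mathcal N_d^c)^{\otimes n}(\rho)\big)\le S\big(\operatorname{diag}\mathcal N_d^{\otimes n}(\psi)\big)-S\big(\mathcal N_d^{\otimes n}(\psi)\big)\le n\kappa .$$

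For the reverse inequality, use the input $\frac{\mathbb I}2\otimes|0\rangle\langle0|$ of [4] on each copy. Bob's state is $\mathbb I/(2d)$. Eve's nonzero eigenvalues are $1/d$, once, and $1/(2d)$, with multiplicity $2d-2$. The entropy difference is $\kappa$ per use.

In bits, we have shown $\mathcal Q^{(1)}(\mathcal N_d^{\otimes n})=n/d$, and so $\mathcal Q(\mathcal N_d)=1/d$. Finally, $n^2$ is either $1$ or at least $4$. Thus $\mathcal Q(\mathcal N_{n^2}^{\otimes n})=1/n$ for every $n\ge1$, and $\mathcal P(\mathcal N_{n^2}^{\otimes n})=n$ by Lemma III.1. ∎

## V. Conclusion and Outlook

The exact separation $\mathcal Q=1/n$, $\mathcal P=n$ follows from an eigenvalue bound, one identity for the transposed channel, and continuity. The explicit sequence of [4] has the same capacities unconditionally. Neither argument proves or assumes SAC.

*Limitations and open questions.*

- For $d=2,3$, the constant $k_d$ in Lemma IV.3 is smaller than $(\ln2)/d$. In these dimensions we obtain only the known bounds $1/d\le\mathcal Q(\mathcal N_d)\le\log(1+1/d)$.
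- The angle in the proof of Theorem I.1 is not explicit. A formula for $\mathcal Q(\mathcal N_{U_\theta})$ along the whole path would identify it.

## References

[1] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Secure key from bound entanglement, *Phys. Rev. Lett.* 94, 160502 (2005).

[2] D. Leung, K. Li, G. Smith and J. A. Smolin, Maximal privacy without coherence, *Phys. Rev. Lett.* 113, 030502 (2014).

[3] F. Leditzky, D. Leung, V. Siddhu, G. Smith and J. A. Smolin, The platypus of the quantum channel zoo, *IEEE Trans. Inf. Theory* 69, 3825 (2023).

[4] P. Wu and Y. Wang, Quantum capacity amplification via privacy, arXiv:2510.04527.

[5] M. A. Alhejji and E. Knill, Towards a resolution of the spin alignment problem, *Commun. Math. Phys.* 405 (2024).

[6] S. Mitra, Entropy minimization by spin alignment on three quantum systems, arXiv:2612.42933.

[7] Z. Song and L. Chen, A counterexample to the strong spin alignment conjecture, arXiv:2603.25410.

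[8] Z. Wu and S.-Q. Zhou, Extreme capacities in generalized direct sum channels, arXiv:2510.10711.

[9] I. Devetak, The private classical capacity and quantum capacity of a quantum channel, *IEEE Trans. Inf. Theory* 51, 44 (2005).

[10] A. S. Holevo and R. F. Werner, Evaluating capacities of bosonic Gaussian channels, *Phys. Rev. A* 63, 032312 (2001).

[11] D. Leung and G. Smith, Continuity of quantum channel capacities, *Commun. Math. Phys.* 292, 201 (2009).

[12] T. Baumgratz, M. Cramer and M. B. Plenio, Quantifying coherence, *Phys. Rev. Lett.* 113, 140401 (2014).

[13] P. W. Shor, Additivity of the classical capacity of entanglement-breaking quantum channels, *J. Math. Phys.* 43, 4334 (2002).

[14] C. King, The capacity of the quantum depolarizing channel, *IEEE Trans. Inf. Theory* 49, 221 (2003).

[15] P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, *Quantum* 7, 1102 (2023).

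[16] C. Hirche and M. Tomamichel, Quantum Rényi and $f$-divergences from integral representations, arXiv:2306.12343.

[17] P.-C. Liu, C. Hirche and H.-C. Cheng, Layer cake representations for quantum divergences, arXiv:2507.07065.

[18] L. Schmitt, Relative entropy representations via tracial joint spectral measures, arXiv:2609.12547.
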